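# A Uniformly Well-Conditioned Singular Form of the Newton System for Inexact Infeasible-Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the Newton system of a primal-dual interior-point algorithm can be rewritten, without factoring any matrix, so that it stays well conditioned on degenerate linear programs. We show that it can, if the new system is allowed to be singular. We sort the variables into $\ell$ layers by the size of $x_i/s_i$ and use one copy of the linear constraints for each layer. The resulting system is consistent, and each of its solutions gives the exact Newton direction. For $\|A\|\le1$, its nonzero singular values lie in $[1/(11\kappa^2),3]$. Here $\kappa$ is the largest norm of the pseudoinverses of $\ell$ column submatrices of $A$, so it has a bound depending only on $A$.

When both the primal and the dual solution are nonunique, no full-rank formulation whose coefficients and their derivatives in $A$ are uniformly bounded has a bounded inverse. The order $\kappa^2$ is optimal, in high dimension, for deterministic methods that access $A$ through rounds of matrix-vector products. Given bounds on a solution, on $c$, and on the inverses of the bases of $A$, we also obtain an infeasible-interior-point algorithm with $O(n\ln(1/\epsilon))$ iterations. In all of them but the last, the number of inner iterations has a bound independent of $\epsilon$, $b$, and $c$.

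**Key Words:** Linear Programming, Interior-Point Method, Degeneracy, Condition Number, Inexact Computation

## 1 Introduction

Interior-point algorithms reduce a linear program to a sequence of Newton systems. When these are too large to be factored, they have to be solved approximately by an iterative method. Mizuno and Jarre [10] proved that a very rough approximation is enough for global linear convergence. They related their accuracy requirement to the residual of a square system with a bounded matrix $B$. They also observed that $B^{-1}$ may be unbounded on a degenerate program, so that even a rough approximation may become expensive near a solution.

In this paper, we ask whether some other form of the Newton system, built only from $A$ and diagonal matrices, is free of this defect. For a broad class of full-rank forms, which includes $B$, the answer is no. For singular forms it is yes. We give an explicit consistent system whose largest and smallest nonzero singular values have ratio at most $33\kappa^2$ at every positive point $(x,s)$. The number $\kappa$ depends on which columns of $A$ have large ratios $x_i/s_i$, but not on how large these ratios are. The bound contains no factor depending on the dimension or on the number of layers. We prove a lower bound of the same order $\kappa^2$, and we use the system in a polynomial-time algorithm.

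The closest earlier work is that of Bobrovnikova and Vavasis [2], to whom the idea of a larger singular system built from layers is due. For a weighted least-squares problem with $\ell$ layers, they use $1+\ell(\ell-1)/2$ blocks of unknowns and bound the accuracy that MINRES can eventually attain. Our system has $O(\ell)$ blocks and gives the full primal-dual direction, and we bound its singular values and hence the number of iterations. We know of no earlier bound of this kind for a factorization-free system with arbitrary weights.

Other known forms keep the matrix bounded [1], or keep it nonsingular in the limit under nondegeneracy [7]. Monteiro, O'Neal, and Tsuchiya [12] obtain a condition number bound depending only on $A$, which is used in [11] to bound inner iterations. Their preconditioner requires selecting and factoring a basis. Cole et al. [4] avoid factorizations by a first-order method, whose complexity depends on all circuits of $(A\;\,{-I})$ and on $\ln^3(1/\epsilon)$. Layers were introduced into interior-point algorithms by Vavasis and Ye [17]. Our main proof follows the pattern of stable splittings in multilevel methods [3, 8].

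In Section 2, we recall the Newton system and the accuracy requirement of [10]. In Section 3, we define the layered system and state the main result. In Section 4, we discuss its cost and its behavior under errors. In Section 5, we prove the main result. In Section 6, we prove the two lower bounds. In Section 7, we present the algorithm.

## 2 Inexact Newton Directions

We consider the primal-dual linear programming problem
$$Ax=b,\qquad A^Ty+s=c,\qquad Xs=0,\qquad x\ge0,\ s\ge0,$$
where $A$ is an $m\times n$ matrix of rank $m$ and $X=\mathrm{diag}(x)$. Unmarked norms are Euclidean or spectral. Throughout, the equation $Ax=b$ is scaled so that $\|A\|\le1$. Arithmetic is exact except in Corollary 2.

For an index set $H$, we write $A_H$ for the submatrix with columns in $H$, and $R^H$ for the space of vectors in $R^n$ that vanish outside $H$. The pseudoinverse is denoted by ${}^+$, and $e$ is the vector of ones.

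At a point with $x>0$ and $s>0$, the Newton system has the form
$$A\Delta x=p,\qquad A^T\Delta y+\Delta s=q,\qquad S\Delta x+X\Delta s=r. \tag{1}$$
It has a unique solution. We define
$$d_i=\sqrt{x_i/s_i},\qquad D=\mathrm{diag}(d),\qquad g=(XS)^{-1/2}r,$$
so that the third equation reads $D^{-1}\Delta x+D\Delta s=g$. The local norm of a direction is
$$\|(\Delta x,\Delta s)\|_D=\|(D^{-1}\Delta x,D\Delta s)\|.$$
If $p=0$ and $q=0$, then $D^{-1}\Delta x$ and $D\Delta s$ are orthogonal, and the solution has local norm $\|g\|$.

Mizuno and Jarre use the seminorm $\|(p,q)\|_A=\min\{\|(u,v)\|:Au=p,\ A^Ty+v=q\}$. Their Assumption 1 asks for a direction that satisfies the third equation of (1) exactly, together with
$$\|(A\Delta x'-p,\ \Delta s'-q)\|_A\le\sigma_1\|(p,q)\|_A+\sigma_2\|r\| \tag{2}$$
for constants $\sigma_1<1$ and $\sigma_2$. They enforce the third equation by a *correction*, which changes $\Delta x_i$ if $s_i\ge x_i$ and changes $\Delta s_i$ otherwise. Removing a residual $\hat r$ in this way moves $(\Delta x,\Delta s)$ by $\|U^{-1}\hat r\|$, where $U=\mathrm{diag}(\max\{x_i,s_i\})$.

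The matrix $B$ is obtained by eliminating the same $n$ components from (1), after the first two equations have been written in orthonormal bases of $\mathrm{range}(A^T)$ and $\ker A$.

We will use the following facts from [10, Lemma 2, Lemma 9 and its proof]. Suppose that the problem is feasible, and let $H$ be the support of $x^*$ in a strictly complementary solution. Let $\theta$ be the path parameter of the algorithm in [10]. Along its iterates, $(x,s)$ and $U^{-1}$ are bounded and $x_is_i=\Theta(\theta)$. Moreover $s_i=O(\theta)$ for $i\in H$, and $x_i=O(\theta)$ for $i\notin H$. Hence
$$d_i=\Theta(\theta^{-1/2})\ \ (i\in H),\qquad d_i=\Theta(\theta^{1/2})\ \ (i\notin H). \tag{3}$$

## 3 A Layered System

Let $\delta_1=\max_id_i$ and $J_1=\{i:d_i>\delta_1/2\}$. We remove $J_1$ and repeat with the remaining indices. This gives layers $J_1,\dots,J_\ell$ such that
$$\delta_j/2<d_i\le\delta_j\ \ (i\in J_j),\qquad \delta_{j+1}\le\delta_j/2. \tag{4}$$
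We define $H_0=\emptyset$ and
$$H_j=J_1\cup\dots\cup J_j,\qquad L_j=J_j\cup\dots\cup J_\ell,\qquad \kappa=\max_{1\le j\le\ell}\|A_{H_j}^+\|.$$
Since $A_{H_\ell}=A$, we have $\kappa\ge\|A^+\|\ge1$.

A *splitting* of $(p,q)$ is a family of vectors $(p_j,q_j)$, $j=1,\dots,\ell$, such that
$$p=\sum_jp_j,\quad q=\sum_jq_j,\qquad p_j\in\mathrm{range}(A_{H_j}),\quad q_j\in\mathrm{range}(A^T)+R^{L_j}. \tag{5}$$
The *trivial splitting* has $p_\ell=p$, $q_1=q$, and all other vectors zero. It is always available.

The unknown of the new system is $w=(\xi_j,\eta_j,\zeta_j)_{j=1}^\ell$, where $\xi_j\in R^{H_j}$, $\eta_j\in R^m$, and $\zeta_j\in R^{L_j}$. It represents the direction
$$\Delta x(w)=\sum_j\delta_j\xi_j,\qquad \Delta y(w)=\sum_j\eta_j/\delta_j,\qquad \Delta s(w)=\sum_j\zeta_j/\delta_j. \tag{6}$$
The *layered system* is
$$\begin{aligned}
A\xi_j&=p_j/\delta_j &&(j=1,\dots,\ell),\\
A^T\eta_j+\zeta_j&=\delta_jq_j &&(j=1,\dots,\ell),\\
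D^{-1}\Delta x(w)+D\Delta s(w)&=g.
\end{aligned} \tag{7}$$
We write it as $Mw=f$. Forming it requires only sorting the numbers $d_i$. In particular, no rank has to be determined.

Our main result is the following theorem.

**Theorem 1** *Let $A$ have rank $m$ and $\|A\|\le1$. For any $x>0$, $s>0$, any $(p,q,r)$, and any splitting of $(p,q)$, the following statements hold.*

*(a) The system (7) is consistent, and (6) maps each of its solutions to the solution $(\Delta x,\Delta y,\Delta s)$ of (1).*

*(b) Every nonzero singular value of $M$ lies in $[1/(11\kappa^2),\,3]$.*

*(c) Every vector $w$ satisfies*
$$\|(\Delta x(w)-\Delta x,\ \Delta s(w)-\Delta s)\|_D\le6\kappa\,\|f-Mw\|.$$

Zero singular values do not slow down LSQR [15] on a consistent system. Started at $w=0$, its $t$-th iterate has the least residual of the form $\varphi(MM^T)f$, where $\varphi$ is a polynomial of degree at most $t$ with $\varphi(0)=1$. Since $f\in\mathrm{range}(M)$, the Chebyshev bound and (b) show that this residual is at most $2\exp(-2t/(33\kappa^2))\|f\|$. Thus, for $\sigma\in(0,1)$,
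$$\|f-Mw\|\le\sigma\|f\|\quad\text{after at most}\quad\lceil17\kappa^2\ln(2/\sigma)\rceil\ \text{steps.} \tag{8}$$

## 4 Discussion of the Main Result

Theorem 1 raises three questions.

1. How large are $\ell$ and $\kappa$?
2. How many steps are needed to meet the requirement (2)?
3. Errors destroy exact singularity. Do they also destroy the result?

A product with $M$ or $M^T$ consists of $2\ell$ mutually independent products with $A$ or $A^T$, and $O(\ell n)$ further operations. By (4),
$$\ell\le\min\{n,\ 1+\log_2(\max_id_i/\min_id_i)\}.$$
Under (3), the $d_i$ lie in two intervals with bounded ratios of endpoints. The growing gap between these intervals adds no layers.

Let $\chi$ be the maximum of $\|A_J^{-1}\|$ over all bases $J$. For orthonormal rows, this is the measure $\bar\chi_A$ used in [17]. We always have
$$\kappa\le\chi. \tag{9}$$
Indeed, extend a maximal independent subset of $H_j$ to a basis $J$. For $p\in\mathrm{range}(A_{H_j})$, the basic solution $A_J^{-1}p$ vanishes outside $H_j$, so $\|A_{H_j}^+p\|\le\chi\|p\|$.

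The number $\kappa$ involves only $\ell$ submatrices, and it can be much smaller than $\chi$. For example, let $A=(I\ \ I)/\sqrt2$ and $d=(t,t)$ with $t\in R^m$, $t>0$. The matrix $AD^2A^T$ has eigenvalues $t_i^2$, and $B$ has singular values $1$ and $\min\{t_i^2,t_i^{-2}\}$, whereas $\kappa=1$ for every $t$. An orthogonal transformation of two equal columns leaves $\kappa=1$ but can make $\chi$ arbitrarily large. On the other hand, a tiny nonzero singular value of some $A_{H_j}$ makes $\kappa$ large. In that case (7) need not be better than the usual systems.

The next corollary answers the second question.

**Corollary 1** *Let $\Gamma=\max_i\max\{d_i,1/d_i\}$ and $\sigma\in(0,1)$, and suppose that $Aq=0$. Apply $\lceil17\kappa^2\ln(4\kappa\Gamma^2/\sigma)\rceil$ steps of LSQR to (7) with the trivial splitting, and then apply the correction. The result satisfies (2) with $\sigma_1=\sigma$ and $\sigma_2=\sigma\|U^{-1}\|$.*

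**Proof:** Since $Aq=0$ and $\|A\|\le1$, we have $\|(p,q)\|\le\|(p,q)\|_A$. The diagonal entries of $U(XS)^{-1/2}$ lie in $[1,\Gamma]$. Hence
$$\|f\|\le\Gamma\,(\|(p,q)\|_A+\|U^{-1}r\|).$$
Write $f-Mw=(\hat f,\hat g)$, where $\hat g$ belongs to the last equation of (7). By (4) and the Cauchy–Schwarz inequality, the direction (6) leaves a residual of norm at most $\sqrt{4/3}\,\Gamma\|\hat f\|$ in the first two equations of (1). The correction adds at most $\|U^{-1}(XS)^{1/2}\hat g\|\le\|\hat g\|$.

Since $\|\cdot\|_A\le\kappa\|\cdot\|$, the left side of (2) is at most $2\kappa\Gamma\|f-Mw\|$. By (8), we have $\|f-Mw\|\le\sigma\|f\|/(2\kappa\Gamma^2)$. Q.E.D.

The condition $Aq=0$ is met by projecting $q$ onto $\ker A$. This changes only $\Delta y$, and the same projection is needed to evaluate $\|(p,q)\|_A$. By (3), we have $\Gamma^2=O(1/\theta)$. So on a feasible problem, the step bound for the unchanged algorithm of [10] grows only like $\ln(1/\theta)$. In Section 7 we remove this growth as well.

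For the third question, we use the simplest iteration and allow an arbitrary small error in each step.

**Corollary 2** *Let $\sigma\in(0,1)$ and $T=\lceil(33\kappa^2)^2\ln(2/\sigma)\rceil$. Suppose that $w^0=0$ and*
$$w^{t+1}=w^t+\tfrac19M^T(f-Mw^t)+z^t,\qquad \|z^t\|\le\frac{\sigma}{144\kappa^2T}\,(\|w^t\|+\|f\|).$$
*Then $\|f-Mw^T\|\le\sigma\|f\|$.*

**Proof:** Let $w^*=M^+f$, so that $\|w^*\|\le11\kappa^2\|f\|$. Since $\|I-M^TM/9\|\le1$,
$$\|w^t-w^*\|\le\|w^*\|+\sum_{k<t}\|z^k\|.$$
By induction on $t<T$, we obtain $\|w^t\|+\|f\|\le24\kappa^2\|f\|$ and $\|z^t\|\le\sigma\|f\|/(6T)$.

The residuals lie in $\mathrm{range}(M)$, where $I-MM^T/9$ has norm at most $1-(33\kappa^2)^{-2}$. Hence
$$\|f-Mw^T\|\le\tfrac12\sigma\|f\|+3\sum_{t<T}\|z^t\|\le\sigma\|f\|.$$
Q.E.D.

In this normwise error model, $O(\ln(2\kappa/\sigma))$ correct digits per step suffice, however widely the ratios $x_i/s_i$ are spread.

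## 5 Uniform Conditioning

We prove Theorem 1 in four steps:

(i) The matrix $M$ has norm at most 3.

(ii) The first two groups of equations in (7) have a solution of norm $O(\kappa\|f\|)$.

(iii) If all $p_j$ and $q_j$ vanish, then (7) has a solution of norm $O(\kappa\|g\|)$.

(iv) A sum of two such vectors solves (7).

The first lemma gives (i). It is the reason for restricting the supports of $\xi_j$ and $\zeta_j$.

**Lemma 1** *Every $w$ satisfies*
$$\|D^{-1}\Delta x(w)\|^2\le\tfrac{16}3\sum_j\|\xi_j\|^2,\qquad\|D\Delta s(w)\|^2\le\tfrac43\sum_j\|\zeta_j\|^2,\qquad\|Mw\|\le3\|w\|.$$

**Proof:** Let $i\in J_t$. The $i$-th component of $\xi_j$ vanishes unless $j\ge t$, and that of $\zeta_j$ vanishes unless $j\le t$. By (4),
$$\sum_{j\ge t}(\delta_j/d_i)^2\le\tfrac{16}3,\qquad\sum_{j\le t}(d_i/\delta_j)^2\le\tfrac43.$$
The first two inequalities follow from the Cauchy–Schwarz inequality in each component. They show that the last block of $Mw$ has squared norm at most $\frac{20}3\|w\|^2$. The other blocks contribute at most $2\|w\|^2$, because $\|A\|\le1$. Q.E.D.

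We write $f=(f',g)$, where $f'=(p_j/\delta_j,\ \delta_jq_j)_{j=1}^\ell$. The next lemma gives (ii).

**Lemma 2** *For every splitting, there is a vector $w'$ that satisfies the first two groups of (7) and*
$$\|w'\|\le2\kappa\|f'\|,\qquad\|D^{-1}\Delta x(w')\|+\|D\Delta s(w')\|\le\sqrt8\,\kappa\|f'\|.$$

**Proof:** By (5), there is a $\xi_j\in R^{H_j}$ with $A\xi_j=p_j/\delta_j$ and $\|\xi_j\|\le\kappa\|p_j/\delta_j\|$.

Let $v=\delta_jq_j$. Since $H_{j-1}$ is the complement of $L_j$, the subvector $v_{H_{j-1}}$ lies in the range of $A_{H_{j-1}}^T$. We set
$$\eta_j=(A_{H_{j-1}}^T)^+v_{H_{j-1}},\qquad\zeta_j=v-A^T\eta_j,$$
where $\eta_1=0$. Then $\zeta_j\in R^{L_j}$ and
$$\|\eta_j\|\le\kappa\|v\|,\qquad\|\zeta_j\|\le\|v_{L_j}\|+\kappa\|v_{H_{j-1}}\|\le\sqrt2\,\kappa\|v\|.$$
This proves the first bound. The second follows from Lemma 1 and the Cauchy–Schwarz inequality, since $\frac{16}3+2\cdot\frac43=8$. Q.E.D.

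The next lemma gives (iii). We decompose the exact direction along two chains of nested subspaces. The orthogonality of the pieces keeps the constants from accumulating over the layers.

**Lemma 3** *For every $g\in R^n$, there is a vector $w''$ with $Mw''=(0,g)$ and $\|w''\|\le3\kappa\|g\|$.*

**Proof:** Let $(\Delta x,\Delta y,\Delta s)$ solve (1) for $p=0$, $q=0$, and the given $g$.

Let $\Phi_j$ be the orthogonal projector onto $W_j=\ker A\cap R^{H_j}$. These spaces increase from $W_0=\{0\}$ to $W_\ell=\ker A$. We set
$$\xi_j=(\Phi_j-\Phi_{j-1})\Delta x/\delta_j.$$
Then $\xi_j\in W_j$ and $\sum_j\delta_j\xi_j=\Delta x$.

Let $u\in R^{L_j}$ agree with $\Delta x$ on $L_j$. Then $Au=-A(\Delta x-u)$ lies in the range of $A_{H_{j-1}}$. So there is a $u'\in R^{H_{j-1}}$ with $Au'=Au$ and $\|u'\|\le\kappa\|u\|$. The vector $\Delta x-u+u'$ belongs to $W_{j-1}$. Hence
$$\sum_{t\ge j}\delta_t^2\|\xi_t\|^2=\|\Delta x-\Phi_{j-1}\Delta x\|^2\le\|u\|^2+\|u'\|^2\le2\kappa^2\sum_{t\ge j}\|\Delta x_{J_t}\|^2.$$
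We multiply by $\delta_j^{-2}-\delta_{j-1}^{-2}>0$, where $\delta_0^{-2}=0$, and sum over $j$. This gives
$$\sum_t\|\xi_t\|^2\le2\kappa^2\sum_t\delta_t^{-2}\|\Delta x_{J_t}\|^2\le2\kappa^2\|D^{-1}\Delta x\|^2.$$

Next, let $\Psi_j$ be the orthogonal projector onto $\mathrm{range}(A_{H_j})$, so that $\Psi_0=0$ and $\Psi_\ell=I$. We set
$$\eta_j=\delta_j(\Psi_j-\Psi_{j-1})\Delta y,\qquad\zeta_j=-A^T\eta_j.$$
The vector $\eta_j$ is orthogonal to the columns in $H_{j-1}$, so $\zeta_j\in R^{L_j}$. Also $\sum_j\zeta_j/\delta_j=-A^T\Delta y=\Delta s$. Since $\Psi_j=(A_{H_j}^T)^+A_{H_j}^T$, we have
$$\sum_{t\le j}\delta_t^{-2}\|\eta_t\|^2=\|\Psi_j\Delta y\|^2\le\kappa^2\sum_{t\le j}\|\Delta s_{J_t}\|^2.$$
We multiply by $\delta_j^2-\delta_{j+1}^2>0$, where $\delta_{\ell+1}=0$, and sum over $j$. This gives
$$\sum_t\|\zeta_t\|^2\le\sum_t\|\eta_t\|^2\le\kappa^2\sum_t\delta_t^2\|\Delta s_{J_t}\|^2\le4\kappa^2\|D\Delta s\|^2.$$

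The vector $w''=(\xi_j,\eta_j,\zeta_j)_j$ therefore satisfies $Mw''=(0,g)$ and
$$\|w''\|^2\le8\kappa^2\|(\Delta x,\Delta s)\|_D^2=8\kappa^2\|g\|^2.$$
Q.E.D.

It remains to carry out (iv).

**Proof of Theorem 1:** Take $w'$ from Lemma 2, and let $g''=g-D^{-1}\Delta x(w')-D\Delta s(w')$. Then
$$\|g''\|\le\|g\|+\sqrt8\,\kappa\|f'\|\le3\kappa\|f\|.$$
Take $w''$ from Lemma 3 for $g''$. Then $M(w'+w'')=f$ and
$$\|w'+w''\|\le(2\kappa+9\kappa^2)\|f\|\le11\kappa^2\|f\|. \tag{10}$$
For any solution of (7), we add the equations of the first group with weights $\delta_j$, and those of the second group with weights $1/\delta_j$. This shows that (6) solves (1), and (a) follows.

Every vector in $\mathrm{range}(M)$ is the right side of (7) for some splitting and some $g$. So (10) gives $\|M^+\|\le11\kappa^2$. Together with Lemma 1, this is (b).

The direction represented by $w''$ has local norm $\|g''\|$. Hence the solution of (1) satisfies
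$$\|(\Delta x,\Delta s)\|_D\le\sqrt8\,\kappa\|f'\|+\|g''\|\le6\kappa\|f\|.$$
We apply this bound to the right side $f-Mw\in\mathrm{range}(M)$. By linearity, we obtain (c). Q.E.D.

## 6 Lower Bounds

In this section, we show that neither the singularity nor the order $\kappa^2$ can be avoided. It suffices to consider $p=0$ and $q=0$. Then $D\Delta s=P(A)g$, where
$$P(A)=DA^T(AD^2A^T)^{-1}AD.$$

Fix $d$. A *formulation with constant $C$* consists of matrix functions $N,E,F,F_0$ such that
$$P(\tilde A)=F_0(\tilde A)+F(\tilde A)N(\tilde A)^+E(\tilde A)$$
for all $\tilde A$ near $A$. We require that the four functions be differentiable at $A$, and that their values and their derivatives in directions of norm 1 have norm at most $C$ there. Thus one forms a right side $Eg$, solves a system with matrix $N$, and reads off the direction.

The following are formulations with $C$ independent of $d$:

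- the normal equations, with $D$ scaled to norm 1;
- the system with matrix $B$, with the orthonormal bases chosen smoothly near $A$;
- the layered system.

For $B$, the reason is that $d$ enters all four matrices only through powers of $\min\{d_i,1/d_i\}$.

The next theorem rests on the sensitivity of stiff least-squares problems to perturbations that change a rank; compare Wei [18].

**Theorem 2** *Suppose that $\mathrm{rank}\,A_H<\min\{m,|H|\}$, and let $\tau=\min_{i\in H}d_i/\max_{i\notin H}d_i$. If $N(A)$ has full row rank or full column rank in a formulation with constant $C$, then*
$$\|N(A)^+\|\ge\frac1C\left(\sqrt{\frac{\tau}{3C}}-1\right).$$

**Proof:** Choose unit vectors $u\in R^H$ and $v\in R^m$ with $Au=0$ and $A_H^Tv=0$. Let $A(t)=A+tvu^T$, and let a dot denote the derivative at $t=0$. The projector $P(A(t))$ fixes the vector $DA(t)^Tv=DA^Tv+tDu$. By differentiating, we get
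$$\dot P\,DA^Tv=(I-P)Du.$$
The vector $D^{-1}u$ lies in the range of $I-P$, and its inner product with $Du$ is 1. Hence
$$\|(I-P)Du\|\ge1/\|D^{-1}u\|\ge\min_{i\in H}d_i.$$
Also $\|DA^Tv\|\le\max_{i\notin H}d_i$. So $\|\dot P\|\ge\tau$.

Let $\nu=\|N(A)^+\|$. The rank of $N$ is constant near $A$, so by [6] the derivative of $N^+$ is
$$-N^+\dot NN^++N^+(N^+)^T\dot N^T(I-NN^+)+(I-N^+N)\dot N^T(N^+)^TN^+.$$
Its norm is at most $3C\nu^2$. The product rule now gives
$$\tau\le C+2C^2\nu+3C^3\nu^2\le3C(1+C\nu)^2.$$
Q.E.D.

Suppose that the primal and the dual problem each have two optimal solutions. Their differences are null vectors of $A_H$ and $A_H^T$ for the set $H$ in (3), and $\tau=\Theta(1/\theta)$. So every full-rank formulation with bounded $C$ has $\|N^+\|=\Omega(\theta^{-1/2})$ along the iterates of [10].

Next we consider arbitrary deterministic methods that know $d$ and $g$ and learn about $A$ in *rounds*. In each round, the method chooses at most $n_0$ vectors and receives the product of each with $A$ or with $A^T$. All other computation is free. The proof embeds a variant of the tridiagonal example of Nesterov [14] into (1), and hides it by the resisting oracle of Nemirovski and Yudin [13]. See [5] for related bounds on general linear systems.

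**Theorem 3** *Let $K\ge6$, and let $T$ and $n_0$ be positive integers. There are dimensions $m,n$, a vector $d$ with three layers, and a unit vector $g$ with the following property. For every deterministic method that uses $T$ rounds, there is a matrix $A$ with singular values in $[1/3,1]$ and with $\kappa\le K$, on which the output $(\Delta x',\Delta s')$ satisfies*
$$\|(\Delta x'-\Delta x,\ \Delta s'-\Delta s)\|_D\ge\tfrac1{20}\exp(-18T/K^2).$$

**Proof:** We define
$$\omega=3/K,\qquad\lambda=2\omega^2\le\tfrac12,\qquad h=T+\lceil1/\lambda\rceil,\qquad n_1=h+2+n_0T.$$
Let $\beta\in(0,1)$ solve $1-\beta=\lambda\sqrt\beta$. Then $2\sinh(\frac12\ln(1/\beta))=\lambda$, so $\beta\ge\exp(-\lambda)$.

Let $v_0,\dots,v_h$ and $u_1,\dots,u_{h+1}$ be two orthonormal families in $R^{n_1}$. The vector $v_0$ is fixed, and the others will be chosen later. For $z\in R^{n_1}$ and $a_i=v_i^Tz$, we define
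$$Gz=(a_1-\sqrt\lambda\,a_0)u_1+\sum_{i=2}^h(a_i-a_{i-1})u_i+\sqrt{1-\beta}\,a_hu_{h+1}.$$
Then $\|G\|\le2$. We set
$$A=\frac13\begin{pmatrix}\omega I&I&0&0\\G&0&\omega I&I\end{pmatrix},\qquad D=\mathrm{diag}(\omega^{-1}I,\ I,\ I,\ \omega I),\qquad g=(0,v_0,0,0).$$
We have $\|3A\|^2\le(4+\omega^2)+(1+\omega^2)\le9$, and $3A$ contains an identity matrix of order $m=2n_1$. So the singular values of $A$ lie in $[1/3,1]$.

The set $H_1$ is the first block column, and $H_2$ consists of the first three. The matrix $A_{H_1}$ has full column rank and $A_{H_2}$ has full row rank. Their singular values are at least $\omega/3$, so $\kappa\le K$.

The vector $\Delta x=(z_1,z_2,z_3,z_4)$ minimizes $\|D^{-1}\Delta x-g\|^2$ subject to
$$z_1=-z_2/\omega,\qquad z_3+z_4/\omega=Gz_2/\omega^2.$$
After eliminating $z_1,z_3,z_4$, the objective is $\|z_2\|^2+\|z_2-v_0\|^2+\|Gz_2\|^2/(2\omega^4)$. Hence
$$(I+\lambda^{-2}G^TG)z_2=v_0/2.$$
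Substitution, using $(1-\beta)^2=\lambda^2\beta$, shows that the solution is $z_2=\sum_ia_iv_i$ with
$$a_0=\frac1{2(1+\sqrt\beta)}\ge\frac14,\qquad a_i=\sqrt\lambda\,a_0\beta^i\quad(1\le i\le h).$$

Each product with $A$ or $A^T$ needs one product of $G$ or $G^T$ with a vector, which we call a query. After seeing the queries of round $t$, we choose $u_t$ and $v_t$ orthogonal to all queries so far and to the earlier members of their own families. All later members will also be orthogonal to these queries. By the form of $G$, the answers in round $t$ then depend only on $v_0,\dots,v_{t-1}$ and $u_1,\dots,u_t$. So they agree with the final matrix.

After round $T$, we choose the remaining vectors in the same way, and also orthogonal to the second block of $\Delta x'$. The dimension $n_1$ permits all these choices. The error is then at least
$$\Big(\sum_{i=T+1}^ha_i^2\Big)^{1/2}\ge\tfrac14\beta^h\ge\tfrac14\exp(-\lambda T-\tfrac32)\ge\tfrac1{20}\exp(-18T/K^2).$$
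Q.E.D.

Thus a relative error $\sigma$ in the local norm requires $(K^2/18)\ln(1/(20\sigma))$ rounds in the worst case over $\kappa\le K$. By Theorem 1(c) and (8), LSQR on the layered system attains this error in $O(K^2\ln(K/\sigma))$ rounds with $n_0=2\ell$. The two bounds agree up to an absolute constant for $\sigma\le1/(20K)$. We have not determined whether $2\ell$ products per round are necessary, and Theorem 3 does not cover randomized methods.

## 7 Polynomial-Time Convergence

The factor $\ln\Gamma$ in Corollary 1 arises when the residuals of the layers are added and measured in one fixed norm. In this section, we keep them apart and pass them to the next iteration as a splitting. The outer iteration takes full Newton steps, with estimates of the kind used by Mizuno [9] and Roos [16].

Let $\rho>0$, $K\ge\chi$, and $\epsilon\in(0,1)$ be given. We define
$$\bar b=\rho Ae-b,\qquad\bar c=\rho e-c,\qquad\alpha=\frac1{60n},\qquad\sigma=\frac1{300nK}.$$
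The *defect* of a point $(x,y,s,\theta)$ is
$$(b+\theta\bar b-Ax,\ \ c+\theta\bar c-A^Ty-s).$$
The algorithm maintains a splitting $(p_j,q_j)$ of the defect.

**Algorithm** Start with $(x,y,s,\theta)=(\rho e,0,\rho e,1)$ and the zero splitting. Perform the following steps $\lceil60n\ln(1/\epsilon)\rceil$ times.

**Step 1:** Set $\theta^+=(1-\alpha)\theta$ and $r=\theta^+\rho^2e-Xs$. Subtract $\alpha\theta\bar b$ from $p_\ell$ and $\alpha\theta\bar c$ from $q_1$.

**Step 2:** Compute $w$ with $\|f-Mw\|\le\sigma\|f\|$ in (7). In the last iteration, use $\epsilon\sigma$ in place of $\sigma$.

**Step 3:** Add the direction (6) to $(x,y,s)$, set $\theta=\theta^+$, and compute the new layers, which we mark by ${}^+$.

**Step 4:** Build the new splitting from zero. For each old layer $j$, add $p_j-\delta_jA\xi_j$ to $p_t^+$, where $t$ is smallest with $H_j\subset H_t^+$. Add $q_j-(A^T\eta_j+\zeta_j)/\delta_j$ to $q_t^+$, where $t$ is largest with $L_j\subset L_t^+$.

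The vectors in Step 4 sum to the new defect, and the two inclusions ensure (5).

**Theorem 4** *Suppose that $K\ge\chi$ and that the problem has a solution with $\|(x^*,s^*,c)\|_\infty\le\rho$. Then the algorithm ends with $x>0$ and $s>0$ such that*
$$\|Ax-b\|\le3n\rho\epsilon,\qquad\|A^Ty+s-c\|\le3n\rho\epsilon,\qquad x^Ts\le\tfrac54n\rho^2\epsilon.$$
*Let $\kappa\le\chi$ be the value at the current iterate. LSQR completes Step 2 within $\lceil17\kappa^2\ln(600nK)\rceil$ steps in every iteration but the last, and within $\lceil17\kappa^2\ln(600nK/\epsilon)\rceil$ steps in the last.*

By scaling $b$ and $c$, we may assume that $\rho=1$. We define the *size* of a splitting by
$$\pi=\sum_j\big(\|p_j\|/\delta_j+\delta_j\|q_j\|\big),$$
so that $\|f'\|\le\pi$. We will show that every iterate satisfies
$$x>0,\quad s>0,\qquad\|Xs-\theta e\|\le\theta/4,\qquad\pi\le\sqrt\theta/(60K). \tag{11}$$
This holds at the start. Under (11), Lemma 2 and (9) give vectors $u,v$ such that $x+u$ and $s+v$ have zero defect for a suitable $y$, and
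$$\|D^{-1}u\|+\|Dv\|\le\sqrt\theta/20. \tag{12}$$

**Lemma 4** *If (11) holds, then $\sum_i(d_i+1/d_i)\le3n/\sqrt\theta$.*

**Proof:** Since $x_is_i\ge3\theta/4$, the bound (12) gives $|u_i|\le0.06x_i$ and $|v_i|\le0.06s_i$. Let
$$\tilde x=(1-\theta)x^*+\theta e,\qquad\tilde s=(1-\theta)s^*+\theta e.$$
Then $\tilde x\ge\theta e$, $\tilde s\ge\theta e$, and $\tilde x_i\tilde s_i\le\theta$. The vector $x+u-\tilde x$ lies in $\ker A$, and $s+v-\tilde s$ lies in $\mathrm{range}(A^T)$. Their orthogonality gives
$$0.94\,\theta\,e^T(x+s)\le\tilde s^T(x+u)+\tilde x^T(s+v)=\tilde x^T\tilde s+(x+u)^T(s+v)\le2.41\,n\theta.$$
The claim follows from $d_i+1/d_i=(x_i+s_i)/\sqrt{x_is_i}$. Q.E.D.

**Lemma 5** *If (11) holds before an iteration, then it holds after it. After the last iteration, the bound on $\pi$ holds with an additional factor $\epsilon$.*

**Proof:** From (11), we have
$$\|g\|\le\frac{\theta/4+\alpha\theta\sqrt n}{\sqrt{3\theta/4}}\le0.31\sqrt\theta.$$
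Also $\|\bar b\|=\|A(e-x^*)\|\le\sqrt n$ and $\|\bar c\|\le2\sqrt n$. By Lemma 4,
$$\|f\|\le\pi+2\sqrt n\,\alpha\theta\,(1/\delta_\ell+\delta_1)+\|g\|\le\tfrac12\sqrt{n\theta}.$$
So Step 2 ensures
$$\|f-Mw\|\le\frac{\sqrt\theta}{600K\sqrt n}. \tag{13}$$

Let $u'=u-\alpha\theta(e-x^*)$ and $v'=v-\alpha\theta(e-s^*)$. These vectors satisfy the first two equations of (1) for a suitable $\Delta y$. By (12) and Lemma 4,
$$\|D^{-1}u'\|+\|Dv'\|\le(\tfrac1{20}+3n\alpha)\sqrt\theta=0.1\sqrt\theta.$$
The exact direction minus $(u',v')$ solves a system with $p=0$ and $q=0$, so it has local norm $\|g-D^{-1}u'-Dv'\|$. Hence the exact direction has local norm at most $0.51\sqrt\theta$. By Theorem 1(c) and (13), the computed direction has local norm at most $0.52\sqrt\theta$.

It follows that each $x_i$ and each $s_i$ changes by at most $2/3$ of its value. So the new point is positive and $1/3\le d_i^+/d_i\le3$. Moreover,
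$$\|X^+s^+-\theta^+e\|\le\sqrt{5\theta/4}\,\|f-Mw\|+\tfrac12(0.52)^2\theta\le0.14\,\theta\le\theta^+/4.$$

With respect to the old layers, the vectors moved in Step 4 form a splitting of size at most $\sqrt{2n}\,\|f-Mw\|$. If a primal vector moves from $j$ to $t$, then $J_t^+$ contains an index $i\in H_j$, and
$$\delta_t^+\ge d_i^+\ge d_i/3\ge\delta_j/6.$$
If a dual vector moves from $j$ to $t$, then $J_t^+$ contains an index $i\in L_j$, and
$$\delta_t^+\le2d_i^+\le6d_i\le6\delta_j.$$
Therefore, by (13),
$$\pi^+\le6\sqrt{2n}\,\|f-Mw\|\le\frac{\sqrt{2\theta}}{100K}\le\frac{\sqrt{\theta^+}}{60K}.$$
In the last iteration, (13) holds with an additional factor $\epsilon$, and so does this bound. Q.E.D.

**Proof of Theorem 4:** By Lemma 5, all iterates satisfy (11). At the end we have $\theta\le\epsilon$, so $x^Ts\le5n\epsilon/4$. By Lemmas 4 and 5, each part of the final defect has norm at most
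$$\max\{\delta_1,1/\delta_\ell\}\,\pi\le n\epsilon/20.$$
Adding $\theta\|\bar b\|$ or $\theta\|\bar c\|$ gives the two residual bounds. The numbers of LSQR steps follow from (8). Q.E.D.
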